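# A DIRECT PROOF OF THE LINEAR CONVERGENCE OF NEWTON'S METHOD FOR VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and Hilout proved that, near a solution of a variational inclusion in Banach spaces, there exist linearly convergent Newton sequences. They assume that the derivative is ω-conditioned and that the inverse of the linearization is $M$-pseudo-Lipschitz, with localization radius $a$ such that $M\omega(a)<1/2$. We prove their theorem, with the same constants, from the definition of the Fréchet derivative and one geometric series. No fixed point theorem, perturbation theorem or mean value estimate is invoked, and only the center form of the ω-condition is needed.

2020 *Mathematics Subject Classification*: 47H04, 49J53, 65J15.

*Key words and phrases*: Newton's method, variational inclusion, Aubin continuity, center condition, successive approximation.

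## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $f:X\to Y$, and let $G:X\to 2^Y$ have closed graph. Throughout, $x^*$ is a solution of

$$0\in f(x)+G(x), \tag{1.1}$$

and $f$ has a Fréchet derivative $\nabla f$ on an open neighborhood $V$ of $x^*$. A Newton sequence for (1.1) is one that satisfies

$$0\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+G(x_{k+1}),\qquad k\ge0. \tag{1.2}$$

Under an Aubin continuity assumption, quadratically convergent Newton sequences were obtained by Dontchev [4] for Lipschitz $\nabla f$, and superlinearly convergent ones by Piétrus [10] for Hölder $\nabla f$. Jean-Alexis and Piétrus [7] studied, for a constant $h$, the variant

$$0\in f(y_k)+h\nabla f(y_k)(y_{k+1}-y_k)+G(y_{k+1}),\qquad k\ge0. \tag{1.3}$$

Argyros and Hilout [1] treated both methods under the condition

$$\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|),\qquad x,y\in V, \tag{1.4}$$

where $\omega:\mathbb R_+\to\mathbb R_+$ is continuous and nondecreasing. Since $\omega(0)$ may be positive, $\nabla f$ may be discontinuous. Their main result [1, Theorem 3.1] rests on an integral estimate of the linearization error and on the set-valued fixed point theorem of Dontchev and Hager [5], whose hypotheses are checked for an auxiliary multifunction. Later treatments of Newton's method under other hypotheses, such as [2, Section 5] and [3, Sections 4–5], first develop perturbation theorems for regular maps.

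We give a short proof of [1, Theorem 3.1] that needs none of these results. Instead of (1.4) it uses only the special case

$$\|\nabla f(x)-\nabla f(x^*)\|\le\omega(\|x-x^*\|),\qquad x\in V. \tag{1.5}$$

That (1.5) suffices is stated without proof in [1, Remark 3.5].

There are two simplifications. First, we expand $f$ at $x^*$ and not at the current iterate. The remainder is then negligible by the definition of the derivative, so no estimate along a segment is required. Second, to reach a rate $C$ from a point at distance $r$ from $x^*$, we build the next iterate by adding to $x^*$ corrections shorter than $qr,q^2r,\dots$, where $q=C/(1+C)$. The lower bound on $C$ in the theorem is exactly what permits these corrections, and $qr+q^2r+\cdots=Cr$.

Both devices are classical. Expansion at the solution is used for equations by Ortega and Rheinboldt [9, Section 10.2]. Successive correction is the method of Lyusternik and Graves (see [6, Theorem 1.5]). It also underlies [5], and Klatte and Kummer [8] use a form of it for generalized Newton methods. Our contribution is to combine the two into a single short induction that gives the constants of [1]. None of the cited results is used in the proofs.

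We write $\mathbb B_r(x)$ for the closed ball of center $x$ and radius $r$. For $Q:X\to2^Y$ we put $\operatorname{gph}Q=\{(u,z):z\in Q(u)\}$ and $Q^{-1}(z)=\{u:z\in Q(u)\}$. Suppose $0\in Q(x^*)$ and $M,a,b>0$. The map $Q^{-1}$ is *$M$-pseudo-Lipschitz* (or *Aubin continuous*) around $(0,x^*)$ with constants $a,b$ if

$$\operatorname{dist}(u,Q^{-1}(z'))\le M\|z'-z\|\quad\text{whenever } z,z'\in\mathbb B_b(0),\ u\in Q^{-1}(z)\cap\mathbb B_a(x^*). \tag{1.6}$$

The distance to the empty set is $+\infty$.

## 2. Preliminaries and assumptions

The linearization of (1.1) at $x^*$ is

$$Q(u):=f(x^*)+\nabla f(x^*)(u-x^*)+G(u).$$

Its graph is closed and contains $(x^*,0)$. For $x\in V$ put

$$E_x:=\nabla f(x^*)-\nabla f(x),\qquad R(x):=f(x)-f(x^*)-\nabla f(x^*)(x-x^*),$$

$$Z_x(u):=E_x(u-x)-R(x). \tag{2.1}$$

Expanding gives

$$Q(u)-Z_x(u)=f(x)+\nabla f(x)(u-x)+G(u). \tag{2.2}$$

Thus $u$ is a Newton successor of $x$ exactly when $Z_x(u)\in Q(u)$.

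Our assumptions are the following.

- **(H1)** Condition (1.5) holds for a nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$.
- **(H2)** $Q^{-1}$ is $M$-pseudo-Lipschitz around $(0,x^*)$ with constants $a,b$, and $M\omega(a)<1/2$.

Assumption (H2) is that of [1], while (H1) is implied by its counterpart (1.4).

## 3. Convergence analysis

The following statement contains [1, Theorem 3.1].

**THEOREM 3.1.** *Assume* (H1) *and* (H2), *and let*

$$\frac{M\omega(a)}{1-M\omega(a)}<C<1.$$

*Then there is $\delta>0$ such that each $x_0\in\mathbb B_\delta(x^*)$ starts a sequence $(x_k)$ satisfying* (1.2) *and*

$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|,\qquad k\ge0. \tag{3.1}$$

It is enough to construct one step.

**PROPOSITION 3.2.** *In the setting of Theorem 3.1, there is $\delta>0$ such that, whenever $0<\|x-x^*\|\le\delta$, some $u\in X$ satisfies $Z_x(u)\in Q(u)$ and $\|u-x^*\|\le C\|x-x^*\|$.*

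*Proof.* Put $q=C/(1+C)$. Then $M\omega(a)<q<1/2$ and $q+q^2+\cdots=C$. Since $f$ is differentiable at $x^*$, there is a positive $\delta\le\min\{a,Mb\}$ such that $\mathbb B_\delta(x^*)\subset V$ and

$$M\|R(x)\|<(q-M\omega(a))\|x-x^*\|\quad\text{for } 0<\|x-x^*\|\le\delta.$$

Fix such an $x$ and let $r=\|x-x^*\|$. By (H1) we have $\|E_x\|\le\omega(a)$, so (2.1) gives

$$M\|Z_x(u)\|<q\,(r+\|u-x^*\|),\qquad u\in X. \tag{3.2}$$

As $2qr<Mb$, it follows that $Z_x$ maps $\mathbb B_r(x^*)$ into $\mathbb B_b(0)$.

Starting from $(u_0,z_0)=(x^*,0)$, we construct $(u_n,z_n)\in\operatorname{gph}Q$ with

$$z_{n+1}=Z_x(u_n),\qquad \|u_{n+1}-u_n\|<q^{n+1}r. \tag{3.3}$$

Suppose the pairs up to index $n$ have been chosen. Then $u_0,\dots,u_n$ lie in $\mathbb B_{Cr}(x^*)\subset\mathbb B_a(x^*)$, so $z_n$ and $z_{n+1}:=Z_x(u_n)$ lie in $\mathbb B_b(0)$. By (1.6),

$$\operatorname{dist}(u_n,Q^{-1}(z_{n+1}))\le M\|z_{n+1}-z_n\|<q^{n+1}r.$$

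For $n=0$, the last inequality is (3.2) at $u=x^*$. For $n\ge1$, it follows from $z_{n+1}-z_n=E_x(u_n-u_{n-1})$ and $M\|E_x\|\le q$. Hence $u_{n+1}$ can be chosen.

By (3.3), $(u_n)$ is a Cauchy sequence, with a limit $u\in\mathbb B_{Cr}(x^*)$, and $z_n\to Z_x(u)$. Since $\operatorname{gph}Q$ is closed, $Z_x(u)\in Q(u)$. ∎

*Proof of Theorem 3.1.* Let $x_k\in\mathbb B_\delta(x^*)$. If $x_k=x^*$, take $x_{k+1}=x^*$. Otherwise take for $x_{k+1}$ the point that Proposition 3.2 assigns to $x=x_k$. In both cases (1.2) and (3.1) hold, and $x_{k+1}\in\mathbb B_\delta(x^*)$. ∎

This completes the proof of the main theorem. The same argument also gives the result of [1] on the variant (1.3). Put

$$P(u):=f(x^*)+h\nabla f(x^*)(u-x^*)+G(u),$$

$$W_y(u):=Z_y(x^*)+(h-1)\nabla f(y)(y-x^*)+hE_y(u-x^*),\qquad y\in V.$$

The graph of $P$ is closed and contains $(x^*,0)$, and

$$P(u)-W_y(u)=f(y)+h\nabla f(y)(u-y)+G(u). \tag{3.4}$$

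We use two further assumptions.

- **(H0)\*** $\|\nabla f(y)\|\le K$ for $y\in V$.
- **(H2)\*** $P^{-1}$ is $M'$-pseudo-Lipschitz around $(0,x^*)$ with constants $a',b'$, and $M'\big((1+|h|)\omega(a')+|1-h|K\big)<1$.

In [1] the bound $K$ is written at the starting point $y_0$. That point ranges over a neighborhood of $x^*$, and the induction there uses the bound at every iterate, so we state it on $V$.

**THEOREM 3.3.** *Assume* (H0)\*, (H1) *and* (H2)\*, *and let*

$$\frac{M'(\omega(a')+|1-h|K)}{1-M'|h|\omega(a')}<C'<1.$$

*Then there is $\gamma>0$ such that each $y_0\in\mathbb B_\gamma(x^*)$ starts a sequence $(y_k)$ satisfying* (1.3) *and $\|y_{k+1}-x^*\|\le C'\|y_k-x^*\|$ for all $k\ge0$.*

*Proof.* Let $\alpha=M'(\omega(a')+|1-h|K)$. Choose $q$ with $M'|h|\omega(a')<q<1-\alpha/C'$, and put $p=C'(1-q)$, so that $p>\alpha$. Take a positive $\gamma\le\min\{a',M'b'\}$ such that $\mathbb B_\gamma(x^*)\subset V$ and $M'\|R(y)\|<(p-\alpha)r$ whenever $0<r:=\|y-x^*\|\le\gamma$. For such $y$ we have $M'\|hE_y\|\le q$ and

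$$M'\|W_y(u)\|<pr+q\|u-x^*\|,\qquad u\in X. \tag{3.5}$$

Since $pr+qC'r=C'r\le M'b'$, the map $W_y$ sends $\mathbb B_{C'r}(x^*)$ into $\mathbb B_{b'}(0)$.

The construction (3.3) therefore applies to $P$ and $W_y$, with $M'$, $hE_y$ and $pq^nr$ in place of $M$, $E_x$ and $q^{n+1}r$. As $\sum_{n\ge0}pq^n=C'$, it yields $u\in\mathbb B_{C'r}(x^*)$ with $W_y(u)\in P(u)$. By (3.4), $u$ is a successor of $y$ in (1.3). Now iterate as in the proof of Theorem 3.1. ∎

**REMARK 3.4 (explicit radii).** Under the stronger condition (1.4), the radii found in the proofs of [1] are recovered as well. Let $0<r=\|x-x^*\|\le a$ with $\mathbb B_r(x^*)\subset V$. The mean value inequality for $v\mapsto f(v)-\nabla f(x)v$ on $[x,x^*]$ gives $\|Z_x(x^*)\|\le\omega(a)r$. Hence

$$\|Z_x(u)\|\le\omega(a)(r+\|u-x^*\|).$$

This implies (3.2). If $2\omega(a)r\le b$, it also implies $Z_x(\mathbb B_r(x^*))\subset\mathbb B_b(0)$. The construction (3.3) needs nothing more, so any positive $\delta\le a$ with $2\omega(a)\delta\le b$ and $\mathbb B_\delta(x^*)\subset V$ is admissible.

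The same estimate with $a'$ in place of $a$ gives (3.5), and it bounds $\|W_y\|$ on $\mathbb B_r(x^*)$ by $\big((1+|h|)\omega(a')+|1-h|K\big)r$. Thus Theorem 3.3 holds for any positive $\gamma\le a'$ with $\big((1+|h|)\omega(a')+|1-h|K\big)\gamma\le b'$ and $\mathbb B_\gamma(x^*)\subset V$.

**REMARK 3.5 (completeness is needed).** The passage to the limit in (3.3) is our only use of completeness, and some such use is unavoidable. Let $X=Y$ be the space of real polynomials with the supremum norm on $[0,1]$. Take $f(x)=x+x^2/2$, $G\equiv\{0\}$ and $x^*=0$. Then (1.4) and (H2) hold with $\omega(s)=s$, $M=1$ and $a=b=1/4$. A Newton successor $u$ of $x$ satisfies $(1+x)u=x^2/2$. For $x(t)=\varepsilon t$ with $\varepsilon\ne0$, evaluating this polynomial identity at $t=-1/\varepsilon$ gives $0=1/2$. So in this incomplete space there are points arbitrarily close to $x^*$ that have no Newton successor.

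## References

[1] I. K. Argyros and S. Hilout, *Newton's methods for variational inclusions under conditioned Fréchet derivative*, Appl. Math. (Warsaw) 34 (2007), 349–357.

[2] R. Cibulka, M. Fabian and A. Y. Kruger, *On semiregularity of mappings*, arXiv:1711.04420.

[3] N. D. Cuong, *Lyusternik–Graves theorem for Hölder metric regularity*, arXiv:2311.16731.

[4] A. L. Dontchev, *Local convergence of the Newton method for generalized equations*, C. R. Acad. Sci. Paris Sér. I 322 (1996), 327–331.

[5] A. L. Dontchev and W. W. Hager, *An inverse mapping theorem for set-valued maps*, Proc. Amer. Math. Soc. 121 (1994), 481–489.

[6] A. D. Ioffe, *Metric regularity. Theory and applications – a survey*, arXiv:1505.07920.

[7] C. Jean-Alexis and A. Piétrus, *A variant of Newton's method for generalized equations*, Rev. Colombiana Mat. 39 (2005), 97–112.

[8] D. Klatte and B. Kummer, *Approximations and generalized Newton methods*, Math. Program. 168 (2018), 673–716.

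[9] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[10] A. Piétrus, *Generalized equations under mild differentiability conditions*, Rev. R. Acad. Cienc. Madrid 94 (2000), 15–18.
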